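\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{When does the model formation controller converge globally?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The model controller of Theran, Zelazo and Sidman lifts steepest descent in edge space to minimum-norm agent velocities. We prove a dichotomy for minimally rigid graphs in every dimension $d$. On $d$-trees, the controller reaches the distances of every regular target from every regular start. Otherwise, every generic target has an open set of starts that consume infinite control energy in finite time. We also show that $d$-trees are the only $d$-rigid graphs with a convex measurement set. In the plane, redundant edges also produce non-convergent regular starts for every generic target.
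\end{abstract}

\end{frontmatter}

\section{Introduction}

In distance-based formation control, a team of agents must attain prescribed lengths on the edges of a graph. The gradient law of \cite{Krick} does this locally whenever the target is infinitesimally rigid. Later work shifted attention from the agents to the lengths themselves \citep{Dorfler,OhAhn}. \cite{TZS} made this shift canonical. Their \emph{model controller} performs Riemannian gradient descent on the feasible squared lengths and moves the agents with the smallest velocity that realizes it. They prove local exponential stability on every rigid graph, and in their simulation it uses less energy than the gradient law. The convergence results of the sequel by \cite{TZDS} are also local.

We ask how far this construction extends from the target: \emph{on which graphs can the edge flow be lifted for all time, from every starting formation?} For a minimally rigid graph the model controller is a Newton flow, and such flows can run into singularities \citep{Branin,Smale}. The problem is to decide from the graph whether they do.

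The closest earlier results concern convexity. The set of feasible squared lengths in $\R^d$ is convex exactly when the graph is \emph{$d$-flattenable}, meaning that lengths realizable in some dimension are realizable in $\R^d$ \citep{SG,SW}. Flattenable graphs are independent in the rigidity matroid \citep{SW}. For $d\le3$ they were classified by \cite{BC} and \cite{Belk}; see also \cite{LV}. We know of no classification for $d\ge4$. Moreover, non-convexity obstructs the flow only for \emph{some} targets, and says nothing about a prescribed one. On the control side, \cite{CBB} used planar $2$-trees to obtain global results for a different, gradient-type, family of laws.

We answer the question for minimally rigid graphs and generic targets in all dimensions (Theorem~\ref{thm:main}). If the graph is a $d$-tree, the target lengths are attained from every regular start. If it is not, then for \emph{every} generic target there is an open set of starts whose solutions end in finite time, after spending infinite energy. No other choice of lift keeps these solutions alive. The proof rests on a decomposition of the smallest minimally rigid graphs that are not $d$-trees. It needs no combinatorial characterization of rigidity, which is why it works for all $d$.

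The same decomposition shows that the rigid $d$-flattenable graphs are exactly the $d$-trees (Theorem~\ref{thm:convex}). For $d\le3$ this can be extracted from the classification above, and for $d\ge4$ it appears to be new. In Section~\ref{sec:plane} we allow redundant edges when $d=2$: for a generic target, $2$-trees are the only rigid graphs on which every regular start converges (Theorem~\ref{thm:plane}). Section~\ref{sec:example} computes a blow-up with five agents exactly.

\paragraph*{Notations:}
The pseudoinverse of a matrix $M$ is $M^\dagger$. Norms and inner products are Euclidean. The subgraph of $\G$ induced by $A$ is $\G[A]$. We set $N(k)=dk-\binom{d+1}{2}$. A rigid motion is \emph{proper} if it preserves orientation. A statement holds for \emph{generic} targets if it holds outside a proper algebraic set that is defined over $\Q$ and depends only on $\G$ and $d$. Facts about semialgebraic sets, including Sard's theorem, are in \cite{BCR}.

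\section{The Model Controller}\label{sec:model}

\subsection{Rigidity}

Let $\G=(\V,\E)$ be a simple graph with $n\ge d+1$ vertices. A configuration $p\in(\R^d)^{\V}$ has the measurement
\[
F(p)=\big(\|p_i-p_j\|^2\big)_{ij\in\E},
\]
and $\im F$ is the \emph{measurement set}. The rigidity matrix $R(p)=\frac12\mathrm{d}F_p$ satisfies $F(p)=R(p)p$ and
\begin{equation}\label{eq:quad}
F(p+v)=F(p)+2R(p)v+F(v).
\end{equation}
A configuration is \emph{regular} if it maximizes the rank of $R$, and \emph{singular} otherwise. The regular configurations form an open dense set $\Reg$. The graph is \emph{$d$-rigid} if the maximum rank is $N(n)$, and \emph{minimally $d$-rigid} if, in addition, $|\E|=N(n)$. We use these terms only for graphs with at least $d+1$ vertices.

We need the following standard facts \citep{AR,GSS}. A $d$-rigid graph is $d$-connected, and at a regular configuration the kernel of $R$ consists of the infinitesimal rigid motions. In a minimally $d$-rigid graph, any $k\ge d+1$ vertices span at most $N(k)$ edges, and they induce a minimally $d$-rigid graph when equality holds.

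A \emph{$d$-tree} is a graph built from $K_{d+1}$ by repeatedly joining a new vertex to a clique of size $d$. It is minimally $d$-rigid, and each of its cliques lies in a $K_{d+1}$.

\subsection{The edge flow and its lift}

Fix a target $p^*\in\Reg$ and put $m^*=F(p^*)$. The model controller is the analytic vector field on $\Reg$ given by
\begin{equation}\label{eq:model}
\dot p=u(p)=\tfrac12R(p)^\dagger\big(m^*-F(p)\big).
\end{equation}
It preserves the centroid and commutes with rigid motions. The measurement $m=F(p)$ obeys $\dot m=\Pi(m^*-m)$, where $\Pi=RR^\dagger$ is the orthogonal projector onto $\im R(p)$.

We say that the controller \emph{converges from} $p^0\in\Reg$ if the solution exists for all $t\ge0$ and tends to a configuration $q$ with $F(q)=m^*$. We do not require $q$ to be congruent to $p^*$, because the controller sees only $m^*$.

If $\G$ is minimally $d$-rigid, then $\Pi$ is the identity. With $m^0=F(p^0)$, we get
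\begin{equation}\label{eq:line}
F(p(t))=m^*+e^{-t}(m^0-m^*)
\end{equation}
for as long as the solution exists.

\section{From Local to Global Convergence}\label{sec:main}

\subsection{The dichotomy}

\begin{theorem}[Global convergence or blow-up]\label{thm:main}
Let $\G$ be minimally $d$-rigid, and let the target $p^*$ be regular.
\begin{enumerate}[(a)]
\item If $\G$ is a $d$-tree, then \eqref{eq:model} converges exponentially from every $p^0\in\Reg$. The limit is congruent to $p^*$ if and only if the orientations of the $(d+1)$-cliques in $p^0$ and $p^*$ all agree or are all opposite.
\item If $\G$ is not a $d$-tree and $p^*$ is generic, then there is a non-empty open set of $p^0\in\Reg$ whose solutions have a finite maximal time of existence $T$, with
\[
\int_0^T\|u(p(t))\|^2\,dt=\infty .
\]
No continuous motion starting at such a $p^0$ satisfies \eqref{eq:line} for all $t\ge0$.
\end{enumerate}
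\end{theorem}

The genericity in (b) is a single linear condition on $m^*$. We will find a non-zero $\omega\in\Q^{\E}$, depending only on $\G$ and $d$, such that (b) holds whenever $\langle\omega,m^*\rangle\ne0$. The polynomial $\langle\omega,F(p^*)\rangle$ is non-zero, because its coefficient of $\langle p_i^*,p_j^*\rangle$ is $-2\omega_{ij}$.

Part (b) contrasts with the gradient law $\dot p=R^\top(m^*-F)$. The energy of that law equals the decrease of its potential, so it never exceeds $\frac14\|m^0-m^*\|^2$. Part (b) also shows that the edge flow need not stay on its manifold forever, as is asserted in passing in \citet[Sec.~2.2]{TZS}. The local theorems of that paper are unaffected.

\begin{pf}
We prove (a) here and (b) in Section~\ref{sec:proof}.

A configuration of a $d$-tree is regular exactly when every $(d+1)$-clique is affinely independent. Indeed, an affine dependence $(\lambda_i)$ on a clique gives the dependence $(\lambda_i\lambda_j)$ among the rows of $R$. Conversely, if all these cliques are affinely independent, then the edge vectors from each vertex to its earlier neighbors are linearly independent. Removing vertices in reverse order shows that the rows of $R$ are independent.

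A clique $\{0,\dots,d\}$ is affinely independent exactly when its Gram matrix $\frac12(m_{0i}+m_{0j}-m_{ij})_{i,j\ge1}$, with $m_{ii}=0$, is positive definite. This is a convex condition on $m$. Hence every configuration with measurement in the segment $[m^0,m^*]$ is regular. Those with the same centroid as $p^0$ form a compact subset of $\Reg$, which contains the solution by \eqref{eq:line}. So the solution exists for all time, $R^\dagger$ is bounded along it, and $\|\dot p\|=O(e^{-t})$. This gives exponential convergence.

No clique changes orientation along the way. The last claim follows because lengths and orientations determine a configuration of a $d$-tree up to a proper rigid motion. \hfill$\qed$
\end{pf}

\subsection{Graphs that are not $d$-trees}

Call a minimally $d$-rigid graph \emph{critical} if it is not a $d$-tree, but all its minimally $d$-rigid proper subgraphs are. Every minimally $d$-rigid graph that is not a $d$-tree has a critical subgraph. A critical graph has $n\ge d+2$, and it has $d\ge2$ because minimally $1$-rigid graphs are trees.

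\begin{lemma}[Decomposition]\label{lem:split}
Let $\G$ be critical. There are a partition $\V=A\sqcup B$ and integers $h,c\ge1$ with $h+c=d$ such that:
\begin{enumerate}[(i)]
\item $A$ can be ordered so that its first $h+1$ vertices form a clique and each later one has at least $h+1$ earlier neighbors;
\item each vertex of $B$ has at most $h$ neighbors in $A$;
\item $|B|\ge c$, and the set $\E'$ of edges meeting $B$ has size $d|B|-\binom c2$;
\item $\G[B]$ is connected, and at least $h+1$ vertices of $A$ have a neighbor in $B$.
\end{enumerate}
\end{lemma}

\begin{pf}
Suppose first that some maximal clique $A$ has at most $d$ vertices. Since $\G$ is connected, $|A|\ge2$. Put $h=|A|-1$. Then (i) is immediate and (ii) is maximality. Item (iii) follows from $n\ge d+2$ and the identity $N(h+1)=\binom{h+1}{2}-\binom c2$.

Otherwise every clique lies in a $K_{d+1}$. Let $A$ be a maximal set inducing a $d$-tree, and put $h=d-1$. Then $B\neq\emptyset$, and (i) and (iii) hold. Suppose that $v\in B$ has at least $d$ neighbors in $A$. By the edge count it has exactly $d$, and $\G[A\cup\{v\}]$ is minimally $d$-rigid. This graph is not a $d$-tree, by maximality, so it equals $\G$. Thus $v$ has degree $d$. Since $v$ lies in a $K_{d+1}$, its neighbors form a clique. Then $\G$ is a $d$-tree, a contradiction. This proves (ii).

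It remains to prove (iv) in both cases. If $|A|<d$, then $\G[B]$ is connected because $\G$ is $d$-connected. If $|A|\ge d$, then $A$ spans $N(|A|)$ edges, so each component $B'$ of $\G[B]$ meets at most $d|B'|$ edges. These numbers add up to $d|B|$. Hence equality holds for each, and $\G[A\cup B']$ is minimally $d$-rigid. If $B'\ne B$, this graph is a $d$-tree, which contradicts the maximality of $A$ in either case.

Finally, if at most $h<d$ vertices of $A$ had neighbors in $B$, they would separate $B$ from the rest of $A$. \hfill$\qed$
\end{pf}

We use property (i) through the following estimate. Points of $\R^d$ are written as pairs in $\R^k\times\R^{d-k}$.

\begin{lemma}[Trilateration]\label{lem:tri}
Fix affinely independent points $a_0,\dots,a_k\in\R^k$ and a point $a\in\R^k$. Let $0\le\delta\le1$. Suppose that, for $0\le i\le k$,
\begin{align*}
q_i&=\big(a_i+O(\delta),\,O(\sqrt\delta)\big),\\
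\|q-q_i\|^2&=\|a-a_i\|^2+O(\delta).
\end{align*}
Then $q=\big(a+O(\delta),\,O(\sqrt\delta)\big)$.
\end{lemma}

\begin{pf}
The point $q=(a+\alpha,\zeta)$ is bounded. With $\rho=\delta+\sqrt\delta\,\|\zeta\|$, the hypotheses give
\[
\|\alpha\|^2+2\langle\alpha,a-a_i\rangle+\|\zeta\|^2=O(\rho).
\]
Taking differences gives $\langle\alpha,a_i-a_0\rangle=O(\rho)$ for all $i$, so $\alpha=O(\rho)$. Substituting back gives $\|\zeta\|^2=O(\rho)$. Hence $\zeta=O(\sqrt\delta)$ and $\rho=O(\delta)$. \hfill$\qed$
\end{pf}

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{sec:proof}

The substitution $q(s)=e^{t/2}p(t)$, $s=e^t-1$, turns \eqref{eq:line} into
\begin{equation}\label{eq:ray}
F(q(s))=F(p^0)+s\,m^*,\qquad q(0)=p^0 .
\end{equation}

\begin{definition}
A configuration $p^0$, regular or not, is \emph{blocked} if no continuous path satisfies \eqref{eq:ray} for all $s\ge0$.
\end{definition}

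We prove two statements:
\begin{enumerate}[(I)]
\item there is a non-zero $\omega\in\Q^\E$ such that the set of blocked configurations has non-empty interior whenever $\langle\omega,m^*\rangle\ne0$;
\item any non-empty open set of blocked configurations has a non-empty open subset of regular starts with infinite energy.
\end{enumerate}

\subsubsection{Infinite energy from blocking}
We start with (II). Let $\pi$ be the orthogonal projection of $\R^\E$ onto $(m^*)^\perp$. Let $\Delta\subset(m^*)^\perp$ be the closure of the set of critical values of $\pi\circ F$. It is invariant under positive scaling, and it is nowhere dense by the semialgebraic Sard theorem. Since $\pi\circ F$ is a submersion on $\Reg$, we may shrink the given open set so that its members satisfy $p^0\in\Reg$ and $\pi(m^0)\notin\Delta$.

Such a $p^0$ is blocked, so $T<\infty$. Suppose that the energy is finite. By Cauchy--Schwarz, $p(t)$ has a limit $\bar p$ as $t\to T$, and
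\[
\|p(t)-\bar p\|^2\le(T-t)\int_t^T\|u\|^2=o(T-t).
\]
By maximality of $T$, the configuration $\bar p$ is singular. Choose $\sigma\ne0$ with $\sigma^\top R(\bar p)=0$. Since $\pi(F(\bar p))=e^{-T}\pi(m^0)\notin\Delta$, we have $\im R(\bar p)+\R m^*=\R^\E$. Hence $\langle\sigma,m^*\rangle\ne0$.

Now $\langle\sigma,F(\bar p)\rangle=0$, and \eqref{eq:quad} gives
\[
\langle\sigma,F(p(t))\rangle=\langle\sigma,F(p(t)-\bar p)\rangle=o(T-t).
\]
By \eqref{eq:line}, the left side equals $(1-e^{T-t})\langle\sigma,m^*\rangle$, which has a simple zero at $T$. This contradiction proves (II).

\subsubsection{A limiting measurement map}
We turn to (I). A configuration is blocked if its restriction to a subgraph is. So we may assume that $\G$ is critical, and take $A,B,h,c$ from Lemma~\ref{lem:split}.

The idea is to put $A$ in an $h$-dimensional subspace and $B$ in a tiny cluster at the origin. In the limit, the squared distance from the cluster to the subspace becomes a coordinate $z$ that enters the measurements linearly. We will see that \eqref{eq:ray} either becomes infeasible or forces $z$ below zero.

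Choose points $a_i\in\Q^h$, $i\in A$, which together with the origin are in affine general position. Fix $r\in B$. Let $W$ be the vector space of pairs $w=(b,z)$ with
\[
b_j=(x_j,y_j)\in\R^h\times\R^c\ \ (j\in B),\quad y_r=0,\quad z\in\R .
\]
Then $\dim W=d|B|-c+1$. Define $\Psi\colon W\to\R^{\E'}$ by
\begin{align*}
\Psi_{ij}(w)&=z-2\langle a_i,x_j\rangle && (i\in A,\ j\in B),\\
\Psi_{jk}(w)&=\|b_j-b_k\|^2 && (j,k\in B).
\end{align*}
We call these two kinds of edges \emph{cross} edges and \emph{inner} edges. Any $h$ of the $a_i$ are linearly independent. By Lemma~\ref{lem:split}(ii), therefore,
\begin{equation}\label{eq:indep}
\text{the cross-edge forms $\langle a_i,x_j\rangle$ are independent.}
\end{equation}
Let $\mu\in\R^{\E'}$ equal $m^*$ on inner edges and $0$ on cross edges.

\begin{lemma}[Scaling limit]\label{lem:limit}
Suppose that the unblocked configurations are dense. Fix $w^0=(b^0,0)\in W$ and $\tau>0$. For all small $\eps>0$ there is a map $w^\eps\colon[0,\tau]\to W\cap\{z\ge0\}$ such that, uniformly in $s$,
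\begin{equation}\label{eq:limit}
\Psi(w^\eps(s))=\Psi(w^0)+s\mu+O(\sqrt\eps).
\end{equation}
If $c=1$, then $w^\eps$ is continuous and $w^\eps(0)\to w^0$ as $\eps\to0$.
\end{lemma}

\begin{pf}
Choose an unblocked $p^\eps$ within $\eps^2$ of the configuration that puts $i\in A$ at $(a_i,0)$ and $j\in B$ at $\eps b^0_j$. Let $q$ be the point with parameter $\eps^2s$ on its path \eqref{eq:ray}, so that
\begin{equation}\label{eq:scaled}
F(q)=F(p^\eps)+\eps^2s\,m^* .
\end{equation}

We first normalize $q$. The first $h+1$ vertices of $A$ form a clique $A_0$, and $a|_{A_0}$ is a non-degenerate simplex in $\R^h$. The measurement map of this clique therefore has a smooth local section through $a|_{A_0}$. Move $q$ by a proper rigid motion so that $q|_{A_0}$ is the simplex in $\R^h\times\{0\}$ given by this section. If $c=1$, this motion is unique and depends smoothly on $q$.

Now $q_i=(a_i+O(\eps^2),0)$ on $A_0$. Applying Lemma~\ref{lem:tri} with $\delta=\eps^2$ along the ordering of $A$ gives
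\[
q_i=\big(a_i+O(\eps^2),\,O(\eps)\big)\qquad(i\in A).
\]
Inner edges have length $O(\eps)$ and $\G[B]$ is connected, so $q_j-q_r=O(\eps)$ for $j\in B$. Thus $\|q_r-q_i\|^2=\|a_i\|^2+O(\eps)$ for each $i\in A$ with a neighbor in $B$. There are at least $h+1$ such $i$. So Lemma~\ref{lem:tri} with $\delta=\eps$ gives $q_r=(O(\eps),\zeta)$, where $\zeta=O(\sqrt\eps)$.

Define $w^\eps(s)=(b,z)\in W$ by
\[
q_j=(0,\zeta)+\eps b_j,\qquad z=\|\zeta\|^2/\eps\ge0 .
\]
This point is bounded uniformly in $\eps$ and $s$. On a cross edge, \eqref{eq:scaled} reads
\[
\|a_i\|^2+\eps\Psi_{ij}(b,z)=\|a_i\|^2+\eps\Psi_{ij}(w^0)+O(\eps^{3/2}).
\]
On an inner edge it reads
\[
\eps^2\Psi_{jk}(b,z)=\eps^2\Psi_{jk}(w^0)+\eps^2s\,m^*_{jk}+O(\eps^3).
\]
Together these are \eqref{eq:limit}.

If $c=1$, the construction is continuous in $s$. At $s=0$ the normalizing motion is within $O(\eps^2)$ of the identity, so $w^\eps(0)=w^0+O(\eps)$. \hfill$\qed$
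\end{pf}

\subsubsection{Blocking from the limit}
There are two cases, depending only on $\Psi$. In each we define $\omega$, supported on inner edges. We then assume that $\langle\omega,m^*\rangle\ne0$ and that the unblocked configurations are dense, and derive a contradiction.

\emph{Case 1: $\mathrm{d}\Psi$ is nowhere surjective.}
The components of $\Psi$ are then algebraically dependent over $\Q$. Let $f$ be a non-zero rational polynomial of least degree with $f\circ\Psi=0$. Differentiating in $z$ and using minimality shows that the derivative of $f$ along the indicator vector of the cross edges is the zero polynomial. Hence $(\nabla f)\circ\Psi$ does not depend on $z$.

By \eqref{eq:indep}, $f$ involves the variable of some inner edge $e$. By minimality, $(\partial_ef)\circ\Psi$ is not identically zero. So it is non-zero at some rational point $w^0=(b^0,0)$. Let $\omega\ne0$ be the inner part of $\nabla f(\Psi(w^0))$.

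The function $s\mapsto f(\Psi(w^0)+s\mu)$ has derivative $\langle\omega,m^*\rangle\ne0$ at $0$. It is therefore non-zero at some $\tau>0$. But $f(\Psi(w^\eps(\tau)))=0$ for all $\eps$, and this contradicts \eqref{eq:limit} as $\eps\to0$.

\emph{Case 2: $\mathrm{d}\Psi$ is surjective somewhere,} and hence generically.
The map $\Psi$ is invariant under the orthogonal group of $\R^c$ acting on the $y_j$. Since $|B|-1\ge c-1$, generic orbits have dimension $\binom c2$. Thus
\[
d|B|-\tbinom c2=|\E'|\le d|B|-c+1-\tbinom c2 .
\]
So $c=1$ and $\mathrm{d}\Psi$ is square. It does not depend on $z$, so it is invertible at some rational point $w^0=(b^0,0)$. At $w^0$ there is a unique expression
\[
\mathrm{d}z=\sum_{\text{cross}}\sigma_{ij}\,\mathrm{d}\Psi_{ij}+\sum_{\text{inner}}\omega_{jk}\,\mathrm{d}\Psi_{jk}.
\]
If $\omega$ were zero, then \eqref{eq:indep} would force $\sigma=0$, which is absurd. So $\omega\ne0$.

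Replacing $b^0$ by $-b^0$ preserves the cross rows of $\mathrm{d}\Psi$ and negates the inner rows. It therefore replaces $\omega$ by $-\omega$, and we may assume that $\langle\omega,m^*\rangle<0$.

Choose a closed ball $K$ around $w^0$ on which $\Psi$ is injective. For small $\tau>0$, the inverse function theorem gives a smooth curve $w\colon[0,\tau]\to\operatorname{int}K$ with
\[
\Psi(w(s))=\Psi(w^0)+s\mu .
\]
Its $z$-coordinate starts at $0$ with derivative $\langle\omega,m^*\rangle<0$. After shrinking $\tau$, it is negative at $s=\tau$.

For small $\eps$, the path $w^\eps$ starts in $\operatorname{int}K$. Let $s_\eps$ be the first time at which it meets $\partial K$, or $\tau$ if there is none. Along a sequence $\eps\to0$ we have $s_\eps\to\bar s$ and $w^\eps(s_\eps)\to\bar w\in K$. By \eqref{eq:limit} and injectivity, $\bar w=w(\bar s)$, which is interior to $K$. So eventually $s_\eps=\tau$, and $\bar w=w(\tau)$. But $\bar w$ is a limit of points with $z\ge0$. This contradiction proves (I), and with it the theorem. \hfill$\qed$

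\section{Convex Measurement Sets}\label{sec:convex}

In Case 2 above, the edge flow may remain feasible even though the agents cannot follow it continuously. We now show that, on the same graphs, some straight segments between measurements are not feasible at all.

\begin{theorem}[Rigid and convex]\label{thm:convex}
A $d$-rigid graph has a convex measurement set in $\R^d$ if and only if it is a $d$-tree.
\end{theorem}

By \cite{SW}, a $d$-flattenable graph with $n\ge d+1$ vertices has a convex measurement set and is independent, so it has at most $dn-\binom{d+1}{2}$ edges. Theorem~\ref{thm:convex} says that equality holds exactly for $d$-trees. The proof counts dimensions after restricting to degenerate configurations. A related device bounds Pythagoras numbers in \cite{BSSV}.

\begin{pf}
The ``if'' direction is well known. By gluing simplices, the measurement set of a $d$-tree consists of the $m$ whose clique Gram matrices are all positive semidefinite, and this set is convex.

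Conversely, suppose that $\im F$ is convex. It is a cone, so it is closed under addition. The measurement of a configuration in any dimension is the sum of the measurements of its coordinates, so it lies in $\im F$. Measurements of non-degenerate simplices in $\R^{n-1}$ fill an open subset of $\R^\E$. By Sard's theorem, $R$ has independent rows somewhere, so $\G$ is minimally $d$-rigid.

Suppose that $\G$ is not a $d$-tree. Convexity passes to subgraphs by projection, so we may assume that $\G$ is critical. Take $A,B,h,c$ from Lemma~\ref{lem:split}. This time, place $A$ at points $a_i\in\R^{h-1}$, any $h$ of which are affinely independent. For $D\ge h-1$, let
\[
\Phi_D\colon(\R^D)^B\to\R^{\E'}
\]
record the squared lengths of the edges meeting $B$, with $A$ held at $a$. By Lemma~\ref{lem:split}(i) and Lemma~\ref{lem:tri} with $\delta=0$, every configuration of $\G[A]$ in $\R^d$ with the measurement of $a$ is congruent to $a$. Therefore
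\begin{equation}\label{eq:incl}
\im\Phi_D\subseteq\im\Phi_d\qquad\text{for all }D .
\end{equation}

Take $D=h-1+|B|$, and put the vertices $j\in B$ at orthonormal vectors $e_j$ orthogonal to $\R^{h-1}$. The edge vectors at $j$ are some of the $e_j-e_k$, together with at most $h$ of the $e_j-a_i$. They are linearly independent. So $\Phi_D$ is a submersion at this point, and its image has non-empty interior.

On the other hand, $\Phi_d$ is invariant under the orthogonal group of the last $c+1$ coordinates. Since $|B|\ge c$, generic orbits have dimension $\binom{c+1}{2}$. The rank of $\mathrm{d}\Phi_d$ is thus at most
\[
d|B|-\tbinom{c+1}{2}=|\E'|-c<|\E'| .
\]
So $\im\Phi_d$ has measure zero, contradicting \eqref{eq:incl}. \hfill$\qed$
\end{pf}

\section{Redundant Edges in the Plane}\label{sec:plane}

Extra edges remove singular configurations, so one might hope that they restore global convergence. In the plane they never do.

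\begin{theorem}[Planar classification]\label{thm:plane}
Let $d=2$, let $\G$ be $2$-rigid, and let $p^*$ be generic. Then \eqref{eq:model} converges from every regular configuration if and only if $\G$ is a $2$-tree.
\end{theorem}

A \emph{circuit} is a minimal graph whose rows in $R$ are generically dependent. In the plane, a circuit is rigid and stays rigid after any edge is deleted \citep{GSS}. \cite{BJ} proved that every circuit $C\ne K_4$ arises from smaller circuits in one of two ways. A \emph{$1$-extension} deletes an edge $ij$ and joins a new vertex to $i$, $j$ and a third vertex $k$. A \emph{$2$-sum} glues two circuits along an edge and then deletes that edge.

\begin{lemma}\label{lem:codim}
For $d=2$, the singular configurations of a circuit have codimension at least two.
\end{lemma}

\begin{pf}
We use induction, and we may ignore configurations with coincident points. For $K_4$, only collinear configurations are singular, and they have codimension two.

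Let $C$ be the $2$-sum of $C_1$ and $C_2$ along $ij$. By induction, we may restrict to configurations that are regular for $C_1$ and $C_2$. Such a configuration is regular for $C$ unless it is singular for both $C_1-ij$ and $C_2-ij$. For fixed $p_i\ne p_j$, these are proper algebraic conditions on disjoint sets of variables. Together they have codimension at least two.

Let $C$ be a $1$-extension of $C'$, let $L=C'-ij$, and let $\xi$ be the position of the new vertex. By induction, we may restrict to configurations $p$ of the old vertices that are regular for $C'$. If $p$ is regular for $L$ and $p_i,p_j,p_k$ are not collinear, then $(p,\xi)$ is regular for every $\xi$. The remaining $p$ have codimension at least one. So it suffices to find one good $\xi$ for each of them, since the bad $\xi$ then form a proper algebraic set.

If $p$ is regular for $L$, any $\xi$ off the line $p_ip_j$ works. Otherwise, modulo rigid motions, the infinitesimal flexes of $L$ are the multiples of one flex $v$. Put $\gamma_{ll'}=\langle p_l-p_{l'},v_l-v_{l'}\rangle$. Then $\gamma_{ij}\ne0$, because $p$ is regular for $C'$. Consider the $3\times3$ determinant
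\[
\chi(\xi)=\det\big[\,(p_l-\xi)^\top\quad\langle p_l-\xi,v_l\rangle\,\big]_{l=i,j,k}.
\]
If $\chi(\xi)\ne0$, the new edges span the plane and $v$ does not extend to the new vertex, so $(p,\xi)$ is regular.

Suppose that $\chi\equiv0$. Subtracting $v_i$ from every $v_l$ does not change $\chi$. The vanishing of its linear part at $\xi=p_i$ then gives
\[
\gamma_{ij}(p_k-p_i)=\gamma_{ik}(p_j-p_i).
\]
So the three points are collinear, and $v_j$ and $v_k$ have the same component along their line. By symmetry, so do $v_i$ and $v_k$. Then $\gamma_{ij}=0$, a contradiction. \hfill$\qed$
\end{pf}

\subsection{Proof of Theorem \ref{thm:plane}}

Theorem~\ref{thm:main} covers minimally rigid graphs. So suppose that some edge $e$ lies in a circuit and that every regular start converges. Let $H$ be the union of the circuits through $e$. It is a connected component of the rigidity matroid, so the generic ranks of $H$ and of the remaining edges add up to that of $\G$. Rigid planar frameworks that share two distinct points have a rigid union, also infinitesimally. Hence $H$ is rigid and, by Lemma~\ref{lem:codim}, its singular set has codimension at least two. We mark objects that belong to $H$ with a subscript.

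\subsubsection{The flow restricts to $H$}
At $p\in\Reg$, additivity of ranks shows that $p|_H$ is regular and that $\Pi$ is block diagonal, with one block equal to $\Pi_H$. So $u(p)|_H-u_H(p|_H)$ is an infinitesimal rigid motion. It follows that $p(t)|_H$ agrees with a solution of the model controller for $H$, up to time-dependent proper rigid motions.

Since $p^*$ is generic, every point of $F_H^{-1}(m_H^*)$ is regular. Solutions starting near such a point converge to a nearby congruent configuration \citep[Theorem~II.7]{TZDS}. Each proper congruence class in this fiber therefore has an open basin, which is invariant under proper rigid motions. The basins are disjoint. There are at least two of them, belonging to $p^*|_H$ and to its mirror image.

Let $X$ be the set of points of $\Reg_H$ that lie in no basin. It is invariant under the flow of $u_H$. By our supposition, $X$ is contained in the set $Z$ of configurations of $H$ with no extension to a regular configuration of $\G$. The set $Z$ is a proper algebraic set over $\Q$. It is invariant under rigid motions and does not depend on the target.

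\subsubsection{The basins cannot be separated}
Partition $Z\cap\Reg_H$ into finitely many connected semialgebraic analytic manifolds, defined over the real algebraic numbers. On each piece $S$ of codimension one, choose an algebraic point $p_S$ outside the closures of the other pieces, and a unit normal $\nu$ there. By invariance of $Z$, the vector $\nu$ is orthogonal to the kernel of $R_H(p_S)$. So $\lambda=(R_H(p_S)^\dagger)^\top\nu$ is non-zero, and
\[
\langle\nu,u_H(p_S)\rangle=\tfrac12\langle\lambda,m_H^*-F_H(p_S)\rangle
\]
is non-zero for generic $p^*$. By analyticity, $u_H$ is tangent to $S$ only along a semialgebraic subset of lower dimension.

A point of $S$ at which $u_H$ is transverse, and which is outside the closures of the other pieces, leaves $Z$ immediately. It is therefore not in $X$. So $X$ and the singular set of $H$ lie in a closed semialgebraic set of codimension at least two. The complement of that set is connected and dense. Yet it is covered by two or more disjoint non-empty open basins, a contradiction. \hfill$\qed$

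\section{An Explicit Blow-up}\label{sec:example}

Take $d=2$ and the minimally rigid graph with edges $12$, $13$, $14$, $23$, $24$, $35$, $45$. It is not a $2$-tree, because vertex $5$ lies in no triangle. In both the start and the target, put agents $1$ and $2$ at $(0,\pm1)$. Let
\begin{align*}
(p^0_3,p^0_4,p^0_5)&=\big((-7,0),\,(1,0),\,(-3,2)\big),\\
(p^*_3,p^*_4,p^*_5)&=\big((-1,0),\,(7,0),\,(3,2)\big).
\end{align*}
Translating agents $3,4,5$ to the right takes $p^0$ to $p^*$ through regular configurations. So the failure below is not caused by a wrong initial flip.

Put $\theta=2e^{-t}-1$. By \eqref{eq:line}, we have $m_{12}=4$ and $m_{35}=m_{45}=20$ throughout. Agents $3$ and $4$ stay on the perpendicular bisector of the edge $12$, on opposite sides, at distances $\sqrt{25\pm24\theta}$ from its midpoint. Hence
\[
\|p_3-p_4\|^2=50+2\sqrt{625-576\,\theta^2}.
\]
The squared distance from $p_5$ to the line $p_3p_4$ is $20-\frac14\|p_3-p_4\|^2$. It has a simple zero at $\theta=5/6$, so the solution ends at
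\[
T=\ln(12/11).
\]
The distance itself behaves like $\sqrt{T-t}$. Thus $\|u\|^2$ is at least a constant multiple of $1/(T-t)$ near $T$, and the energy diverges. From the same start, the gradient law uses energy at most $48^2$ over all time.

\section{Further directions}

We have not settled the case of redundant edges for $d\ge3$, since Lemma~\ref{lem:codim} relies on the construction of planar circuits. For redundant planar graphs, Theorem~\ref{thm:plane} produces non-convergent starts but does not show that they have positive measure. Deciding when they do would classify almost global convergence in the plane. Finally, on a minimally rigid graph that is not a $d$-tree, our proof confines the measurements of globally convergent targets to a hyperplane. We do not know whether any such regular target exists.

\end{document}
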